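# THE STATISTICS OF 2×2×2 COMPRESSIONS DETERMINE ALMOST EVERY TENSOR

Claude

*Autonomous unpublished manuscript*

## Abstract

The Core Consistency Diagnostic (CORCONDIA) of a large tensor is expensive to compute, and one remedy is to collect statistics over many small random compressions. We ask how small the compressions can be before their distribution loses information about the tensor. For every format with sides at least three, we prove that the distribution of a Gaussian or orthonormal compression to size 2×2×2 determines almost every tensor up to orthogonal changes of basis. In particular, it determines the rank, and the core consistency for every number of components. For almost every exact PARAFAC model with tall factors, size 3×3×3 suffices, however large the rank is. We also show that no size below 2×2×2 works in all formats, and that no fixed size determines the rank of every tensor.

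**Index Terms:** Tensor decomposition, compression, CORCONDIA, identifiability, singular vectors

## 1. Introduction

Multiplying each mode of a large tensor by a short random matrix is a standard way to make its decomposition affordable. Recovery guarantees for such schemes use the compression matrices, and they require a compressed size that grows with the rank [3, 4].

Tsitsikas and Papalexakis [1] apply compression to the earlier task of choosing the rank with CORCONDIA [2]. They prove that the diagnostic is preserved when the model is exact and the rowspaces of the compression matrices contain the fibers of the tensor. For random matrices, they repeat the compression many times and inspect the statistics of the results. A procedure of this kind looks only at the compressed tensors, so the most it can learn is their probability distribution. This raises a question: *how small can the compressions be, if their distribution is still to determine the rank and the core consistency of the original tensor?*

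For a matrix $X$ and Gaussian vectors $u,v$, the distribution of $u^TXv$ determines the singular values. Degree three is harder, and Grünbaum [5] found inequivalent cubics in Gaussian variables with the same distribution. The closest positive results need observations whose size grows with the dimension. Chen, Li, Li and Zhang [6] recover smoothed quadratic or low-rank polynomial maps from their output distribution, when there are many more outputs than Gaussian inputs. Assaad [7] recovers an arbitrary polynomial, up to orthogonal equivalence, from the joint laws of a dimension-dependent number of correlated evaluations.

We show that eight numbers per observation are enough in every dimension. The contributions are:

- **Identifiability at constant size:** The distribution of a 2×2×2 compression determines almost every tensor up to orthogonal changes of basis (Claim 5). The distribution of a 3×3×3 compression does the same for almost every exact PARAFAC model with tall factors (Claim 6). In both cases the competing tensor may be any tensor of the same format.
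- **Sharpness:** Compressing a mode to size one can lose CORCONDIA on an open set of tensors (Claim 7). For every fixed size, there are tensors of different ranks whose compressions have the same distribution (Claim 8).

## 2. Problem Formulation

### 2.1 Notation & Definitions

We consider real $I\times J\times K$ tensors with $I,J,K\ge3$. We write $\mathcal X(u,v,w)=\sum\mathcal X_{ijk}u_iv_jw_k$, and leaving an argument blank gives a vector. The mode-1 unfolding is $X_{(1)}\in\mathbb R^{I\times JK}$, and $\circ$ is the outer product. Dot products and orthogonality are bilinear, also for complex vectors.

**Equivalence:** Tensors $\mathcal X,\mathcal Y$ are *equivalent* if $\mathcal Y=\mathcal X\times_1O_1\times_2O_2\times_3O_3$ for real orthogonal matrices $O_1,O_2,O_3$.

**Compression Law:** For $L\le I$, $M\le J$ and $N\le K$, the *$L\times M\times N$ law* of $\mathcal X$ is the distribution of
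$$\mathcal X'=\mathcal X\times_1U\times_2V\times_3W\in\mathbb R^{L\times M\times N},$$
with $U,V,W$ independent. In the Gaussian scheme their entries are independent standard normals. In the Orthonormal scheme they are uniform among matrices with orthonormal rows. Equivalent tensors have the same law. The law *determines* $\mathcal X$ if every $I\times J\times K$ tensor with that law is equivalent to $\mathcal X$.

**Generic Point:** A point of an irreducible complex variety defined over $\mathbb Q$ is *generic* if its transcendence degree over $\mathbb Q$ equals the dimension of the variety. A rational polynomial that vanishes at such a point vanishes on the whole variety. Any two generic points are related by a field automorphism of $\mathbb C$. A tensor is generic if its entries are algebraically independent, which holds for almost every real tensor.

We also use the basic properties of semialgebraic sets [14]. In particular, such a set either contains a ball or lies in the zero set of a nonzero polynomial.

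### 2.2 Tensor Decompositions

A PARAFAC model with $R$ components is $[A,B,C]=\sum_{r=1}^Ra_r\circ b_r\circ c_r$. Its factors are *tall* if $R\le\min(I,J,K)$. The rank of a tensor is the least $R$ for which an exact real model exists.

Rank-one approximation leads to singular triples [11]. Let $\mathbb S$ be the set of real triples $p=(u,v,w)$ with $u\cdot u=v\cdot v=w\cdot w=1$. The complex solutions form an irreducible variety $\mathbb S_{\mathbb C}$ of dimension $d=I+J+K-3$. A *singular triple* of $\mathcal X$ is a critical point of $p\mapsto\mathcal X(p)$ on $\mathbb S_{\mathbb C}$. With *value* $\sigma=\mathcal X(p)$, this means
$$\mathcal X(\cdot,v,w)=\sigma u,\qquad\mathcal X(u,\cdot,w)=\sigma v,\qquad\mathcal X(u,v,\cdot)=\sigma w.$$
Equivalently, $\mathcal X$ is orthogonal to the $d$-dimensional space
$$T_p=u^\perp\circ v\circ w+u\circ v^\perp\circ w+u\circ v\circ w^\perp .$$
A triple is *nondegenerate* if the Hessian on $\mathbb S_{\mathbb C}$ is nonsingular there. It then persists under small perturbations of the tensor.

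Triples are *distinct* if they differ by more than the signs of their vectors. A tensor is *simple* if all its singular triples are nondegenerate with nonzero values, and distinct triples have different $\sigma^2$. A simple tensor has finitely many triples.

A *flip* negates two of the three vectors, and so preserves $\mathcal X(p)$. We write $\psi[p]$ for the average of a polynomial $\psi$ over $p$ and its three flips. In expressions such as $\mathbb E[f(\mathcal X)\psi]$, both $\mathcal X$ and $\psi$ are evaluated at one uniform random point of $\mathbb S$.

### 2.3 Core Consistency Diagnostic

Let $[A,B,C]$ be a least squares fit to $\mathcal X$ with $R$ components, scaled so that $\|a_r\|=\|b_r\|=\|c_r\|$. With $\mathcal I$ the superdiagonal tensor of ones, CORCONDIA [2] is
$$\mathrm{CC}_R(\mathcal X)=100\left(1-\frac{\|\mathcal G-\mathcal I\|^2}{R}\right),\qquad\mathcal G=\mathcal X\times_1A^+\times_2B^+\times_3C^+ .$$
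We regard it as defined when an optimal fit exists and all optimal fits give the same value. Both the rank and $\mathrm{CC}_R$ are invariant under equivalence. A law that determines $\mathcal X$ therefore determines its rank and its whole CORCONDIA curve.

## 3. Proposed Analysis

The upper tail of $\mathcal X(p)$ isolates the best rank-one approximation. We use algebraic conjugation to isolate every other singular triple, including the complex ones. A 2×2×2 compression contains two independent points $p$, and it reveals the inner products between any two triples up to sign. Once the signs are resolved, these inner products determine the tensor.

The first step is to recover the angles between the rows of the unobserved compression matrices.

**Claim 1.** *Two tensors have the same Gaussian law if and only if they have the same Orthonormal law. For independent uniform $p_1,\dots,p_m\in\mathbb S$, the $m\times m\times m$ law determines the joint distribution of all the numbers*
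$$\mathcal X(u_a,v_b,w_c),\qquad u_a\cdot u_b,\qquad v_a\cdot v_b,\qquad w_a\cdot w_b .$$

*Proof.* A Gaussian $U$ equals $(UU^T)^{1/2}U_0$, where $U_0$ is uniform with orthonormal rows and independent of $UU^T$. Hence the Orthonormal law carries the same information as the joint law of $(\mathcal X',UU^T,VV^T,WW^T)$ in the Gaussian scheme.

This joint law is determined by its first marginal. For bounded $g$ and positive semidefinite $\Theta_n$, a change of variables gives
$$\mathbb E\Big[g(\mathcal X')e^{-\frac12(\operatorname{tr}\Theta_1UU^T+\operatorname{tr}\Theta_2VV^T+\operatorname{tr}\Theta_3WW^T)}\Big]=c\;\mathbb E\,g(\mathcal X'\times_1H_1\times_2H_2\times_3H_3),$$
where $H_n=(\mathrm{Id}+\Theta_n)^{-1/2}$ and $c$ does not depend on $\mathcal X$. Uniqueness of Laplace transforms now applies. Normalizing the rows of $U,V,W$ gives the last assertion. ∎

From now on the two schemes need not be distinguished. We next show that any three singular triples are in general position.

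**Claim 2.** *A generic $\mathcal X$ is simple. If $m\le3$ and $p_1,\dots,p_m$ are pairwise distinct singular triples of $\mathcal X$, then $(\mathcal X,p_1,\dots,p_m)$ is a generic point of an irreducible variety $Z_m$ that depends only on $m$ and the format. Moreover, $(p_1,\dots,p_m)$ is generic in $\mathbb S_{\mathbb C}^m$.*

*Proof.* Let $Z_m$ consist of all complex $(\mathcal Y,p_1,\dots,p_m)$ for which the spaces $T_{p_a}$ are linearly independent and orthogonal to $\mathcal Y$. It is a vector bundle of rank $IJK-md$ over an open subset of $\mathbb S_{\mathbb C}^m$. When nonempty, it is irreducible of dimension $IJK$. Every point of $Z_m$ above $\mathcal X$ is therefore generic, and so is its image in the base. It remains to prove simplicity, and independence of the spaces for $m=2,3$.

*Simplicity.* The tensor $e_1\circ e_1\circ e_1$ has a nondegenerate triple with nonzero value, so these properties hold at generic points of $Z_1$. Each triple $p$ of $\mathcal X$ is algebraic over $\mathbb Q(\mathcal X)$, so the derivations $\partial/\partial\mathcal X_{ijk}$ extend to its coordinates. Applying them to $\sigma=\mathcal X(p)$ and using criticality gives $\partial\sigma/\partial\mathcal X_{ijk}=u_iv_jw_k$. Thus $\sigma$ determines $u\circ v\circ w$, and $\mathcal X$ is simple.

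*A criterion.* The spaces $T_{p_a}$ are independent if the $u_a$ are independent, the $v_a$ are independent, and the $w_a$ are pairwise nonparallel. To see this, suppose
$$\sum_a(x_a\circ v_a\circ w_a+u_a\circ y_a\circ w_a+u_a\circ v_a\circ z_a)=0$$
with $x_a\perp u_a$ and $y_a\perp v_a$. Extend the $u_a$ and the $v_a$ to bases, and denote coordinates by brackets. For $a\ne b$, the coefficient of $u_b\circ v_a$ is $x_a[b]w_a+y_b[a]w_b$, where a term with subscript above $m$ is absent. Hence $x_a\parallel u_a$ and $y_a\parallel v_a$. Both must vanish, and then so does $z_a$. The criterion also holds with the modes permuted.

*Two triples.* It suffices to exclude a shared factor, say $w_1=w_2=w$. In that case $(u_a,v_a)$ are singular pairs of the matrix $\mathcal X(\cdot,\cdot,w)$ with $\sigma_1^2\ne\sigma_2^2$, so $u_1\perp u_2$ and $v_1\perp v_2$. The pair $(p_1,p_2)$ thus has transcendence degree at most $2I+2J-6+(K-1)$. In adapted orthonormal bases one reads off
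$$\dim(T_{p_1}+T_{p_2})=2I+2J-6+2(K-1).$$
So $\mathcal X$ has transcendence degree at most $IJK-(K-1)$, a contradiction.

*Three triples.* The criterion applies unless the vectors are dependent in two modes. Suppose then that $v_3\in E=\operatorname{span}(v_1,v_2)$ and $w_3\in F=\operatorname{span}(w_1,w_2)$. The dot product is nondegenerate on these planes, because $(p_1,p_2)$ is generic. Split the tensor space into four blocks according to $E\oplus E^\perp$ and $F\oplus F^\perp$. Each $T_{p_a}$ splits accordingly. Let $\mathcal X_0$ be the block of $\mathcal X$ in $\mathbb C^I\otimes E\otimes F$.

The point $(v_3,w_3)$ is critical for $h(v,w)=\mathcal X(\cdot,v,w)\cdot\mathcal X(\cdot,v,w)$ on the product of the unit circles of $E$ and $F$, which is an irreducible surface. The function $h$ depends only on $\mathcal X_0$, and it is nonconstant because $h(v_a,w_a)=\sigma_a^2$. Also $u_3=\mathcal X(\cdot,v_3,w_3)/\sigma_3$. Hence $p_3$ has transcendence degree at most one over $\mathbb Q(p_1,p_2,\mathcal X_0)$.

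Three rank-one matrices whose factors are pairwise nonparallel in both modes are independent. Orthogonality to $u_3\circ E^\perp\circ w_3$ and $u_3\circ v_3\circ F^\perp$ therefore imposes $(J-2)+(K-2)$ linear conditions on the other blocks, beyond those imposed by $p_1,p_2$. Adjoining in turn $(p_1,p_2)$, $\mathcal X_0$, $p_3$ and the other blocks bounds the transcendence degree of $\mathcal X$ by
$$2d+(IJK-2d)+1-(J+K-4)<IJK .$$
This is again a contradiction. ∎

In particular, the inner products between distinct triples are nonzero in every mode. The next claim resolves their signs.

**Claim 3.** *Let $I\ge J,K$, let $\mathcal X$ be generic, and let $p_1,\dots,p_n$ represent its distinct singular triples. Then the matrices $v_a\circ w_a$ span $\mathbb C^{J\times K}$. Further, suppose that $v'_a\in\mathbb C^J$ satisfy $v_a'\cdot v_b'=t_{ab}\,v_a\cdot v_b$, with $t_{ab}=\pm1$ and $t_{aa}=1$. Then $t_{ab}=\epsilon_a\epsilon_b$ for some signs $\epsilon_a$. The same holds in mode 3.*

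*Proof.* Consider the tensor $\sum_{j,k}\lambda_{jk}\,e_{j+k}\circ e_j\circ e_k$, with the first index taken modulo $I$. Each $p_{jk}=(e_{j+k},e_j,e_k)$ is a singular triple. Its Hessian is $-\lambda_{jk}\mathrm{Id}$ plus a matrix that involves only the other weights. We can therefore choose weights for which all these triples are nondegenerate.

They persist for a nearby generic tensor $\mathcal X_1$, and their products $v\circ w$ still span. An automorphism of $\mathbb C$ taking $\mathcal X_1$ to $\mathcal X$ proves the first assertion.

Now take the $J+2$ triples $p_{11},p_{12},p_{13},p_{21},\dots,p_{J1}$. The Gram matrix of their mode-2 vectors is block diagonal, with a 3×3 block of ones and an identity block. Multiply its off-diagonal entries symmetrically by signs, so that the three signs of the first block have product $-1$. The determinant is then $-4$. If $\mathcal X_1$ is close enough, all such signed Gram matrices remain nonsingular for the perturbed triples.

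Let $a,b,c$ be distinct. By Claim 2, an automorphism takes $\mathcal X_1$ and the first three perturbed triples to $(\mathcal X,p_a,p_b,p_c)$. It takes the remaining $J-1$ triples to triples of $\mathcal X$. If $t_{ab}t_{bc}t_{ca}=-1$, the corresponding $J+2$ vectors $v'\in\mathbb C^J$ would have a nonsingular Gram matrix, which is impossible. So all these products equal $1$, and $\epsilon_a=t_{1a}$ works. For mode 3, exchange $j$ and $k$. ∎

We now show that a polynomial weight on the real variable $\mathcal X(p)$ can select a complex singular triple. Let $P_D$ denote the complex polynomials in $(u,v,w)$ of degree at most $D$.

**Claim 4.** *Suppose that a real tensor $\mathcal X$ has a unique maximizer $p_*$ on $\mathbb S$, up to flips. Let $p=\tau(p_*)$, where $\tau$ is an automorphism of $\mathbb C$ fixing the entries of $\mathcal X$. For every $D$ there is a complex polynomial $f$ in one variable such that*
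$$\mathbb E[f(\mathcal X)\psi]=\psi[p]\qquad\text{for all }\psi\in P_D .$$

*Proof.* Moments of the uniform measure on a sphere are rational. The functionals $\psi\mapsto\mathbb E[\mathcal X^k\psi]$, $k\ge0$, thus have coefficients in $\mathbb Q(\mathcal X)$, and their common kernel in $P_D$ has a basis over that field.

A member $\psi$ of this basis satisfies $\mathbb E[e^{t\mathcal X}\psi]/\mathbb E[e^{t\mathcal X}]=0$ for all real $t$. As $t\to\infty$, the tilted measure converges to the uniform measure on $p_*$ and its flips. So $\psi[p_*]=0$, and applying $\tau$ gives $\psi[p]=0$.

Thus $\psi\mapsto\psi[p]$ vanishes on the common kernel. Since $P_D$ has finite dimension, this functional is a finite linear combination of those above. ∎

By Claim 2, this applies to every singular triple of a generic real tensor. We can now prove the main result.

**Claim 5.** *For all $I,J,K\ge3$, the 2×2×2 law determines every tensor outside a proper algebraic subset of $\mathbb R^{I\times J\times K}$.*

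*Proof.* Order the modes so that $I\ge J,K$. In Steps 1 and 2, $\mathcal X$ is generic and $\mathcal Y$ is a simple tensor with the same law.

*Step 1: matching the triples.* Let $\Pi_D$ be the orthogonal projection of $L^2(\mathbb S)$ onto $P_D$. Its integral kernel $\kappa_D(p,p')$ is invariant under the three orthogonal groups, so it depends only on the three inner products. For any polynomial $g$,
$$\|\Pi_Dg(\mathcal X)\|^2=\mathbb E\big[g(\mathcal X(p))\,\overline{g(\mathcal X(p'))}\,\kappa_D(p,p')\big].$$
Claim 1 therefore gives
$$\Pi_Dg(\mathcal X)=0\iff\Pi_Dg(\mathcal Y)=0.\tag{1}$$

Fix a triple $p_a$ of $\mathcal X$ with value $\sigma_a$. Take $f_a$ from Claim 4 for degree $D+3$, and put $\ell(\psi)=\mathbb E[f_a(\mathcal Y)\psi]$. Then $\ell(1)=1$. The polynomial $g(t)=(t-\sigma_a)f_a(t)$ satisfies $\Pi_Dg(\mathcal X)=0$, so (1) gives
$$\ell\big((\mathcal Y-\sigma_a)\psi\big)=0\qquad(\psi\in P_D).\tag{2}$$

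Next, let $g$ be the antiderivative of $f_a$ with $\mathbb E\,g(\mathcal X)=0$. Let $\partial$ range over the infinitesimal rotations of the three spheres. These operators preserve $P_D$ and are skew-adjoint. Since $p_a$ is critical,
$$\mathbb E[g(\mathcal X)\,\partial\psi]=-\mathbb E[f_a(\mathcal X)(\partial\mathcal X)\psi]=0\qquad(\psi\in P_D).$$
As functions on $\mathbb S$, the $\partial\psi$ and the constants span $P_D$, because an element orthogonal to all $\partial\psi$ is rotation invariant. Hence $\Pi_Dg(\mathcal X)=0$. Applying (1) and integrating by parts again gives
$$\ell\big((\partial\mathcal Y)\psi\big)=0\qquad(\psi\in P_D).\tag{3}$$

Let $\mathfrak a$ be the ideal generated by $\mathcal Y-\sigma_a$ and the $\partial\mathcal Y$ in the coordinate ring of $\mathbb S_{\mathbb C}$. It does not depend on $D$. By (2) and (3), $\ell$ annihilates any given finite subset of $\mathfrak a$ once $D$ is large enough. Since $\ell(1)=1$, the ideal is proper.

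The zeros of $\mathfrak a$ are the triples of $\mathcal Y$ with value $\sigma_a$. As $\mathcal Y$ is simple, they consist of one triple $q_a=(u_a',v_a',w_a')$ and its flips. Nondegeneracy makes $\mathfrak a$ radical, so $\psi-\psi(q_a)\in\mathfrak a$ for every flip-invariant $\psi$. For large $D$ we obtain
$$\mathbb E[f_a(\mathcal X)\psi]=\psi(p_a),\qquad\mathbb E[f_a(\mathcal Y)\psi]=\psi(q_a)\tag{4}$$
for all flip-invariant $\psi$ of degree at most three.

*Step 2: recovering the tensor.* Apply Claim 1 to $\mathbb E[f_a(\mathcal X(p))f_b(\mathcal X(\tilde p))\kappa(p,\tilde p)]$, with $\kappa$ equal to each of
$$(v\cdot\tilde v)^2,\qquad(w\cdot\tilde w)^2,\qquad(u\cdot\tilde u)(v\cdot\tilde v)(w\cdot\tilde w).$$
By (4), $\kappa(p_a,p_b)=\kappa(q_a,q_b)$ in all three cases. Claim 3 lets us flip the $q_a$ so that the Gram matrices agree in modes 2 and 3. Their entries are nonzero, so the third identity makes them agree in mode 1 as well.

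Since the $v_a$ span $\mathbb C^J$, we have $v_a'=O_2v_a$ for a complex orthogonal $O_2$. This matrix is real. Indeed, complex conjugation permutes the triples of both tensors, and it respects their matching by value. So $\overline{O_2}v_a=\pm O_2v_a$ for every $a$. The sign is constant because $v_a\cdot v_b\neq0$. A minus sign would make $O_2$ purely imaginary, contradicting $O_2^TO_2=\mathrm{Id}$. The same argument applies in mode 3.

After replacing $\mathcal Y$ by an equivalent tensor, $v_a'=v_a$ and $w_a'=w_a$. Then
$$\mathcal Y(\cdot,v_a,w_a)\cdot\mathcal Y(\cdot,v_b,w_b)=\sigma_a\sigma_b\,u_a\cdot u_b=\mathcal X(\cdot,v_a,w_a)\cdot\mathcal X(\cdot,v_b,w_b).$$
The $v_a\circ w_a$ span, so $Y_{(1)}^TY_{(1)}=X_{(1)}^TX_{(1)}$. Hence $Y_{(1)}=O_1X_{(1)}$ with $O_1$ real orthogonal, and the tensors are equivalent.

*Step 3: competitors that are not simple.* The Orthonormal law has compact support, so it is determined by its moments, which are invariant polynomials in the tensor. By Hilbert's basis theorem, there is a finite list $\Phi$ of moments such that $\Phi(\mathcal X)=\Phi(\mathcal Y)$ exactly when the laws agree.

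Let $\pi$ list generators of all polynomials invariant under equivalence. The group is compact, so the fibers of $\pi$ are the equivalence classes. Write $\Phi=\bar\Phi\circ\pi$, and let $\delta$ be the dimension of the Zariski closure of the image of $\pi$, which is irreducible.

The set $\mathcal N$ of non-simple tensors is invariant, semialgebraic and null. A nonzero polynomial vanishes on it, and averaging its square over the group gives an invariant one. Hence $\dim\Phi(\mathcal N)\le\dim\pi(\mathcal N)<\delta$.

Let $\mathcal B$ be the set of tensors that share their law with an inequivalent tensor. Let $\mathcal B_1$ be the subset for which that tensor can be chosen simple. Both sets are semialgebraic, and $\mathcal B_1$ is null by Steps 1 and 2.

If $\mathcal B$ were not null, $\mathcal B\setminus(\mathcal B_1\cup\mathcal N)$ would contain a ball $\mathcal O$. The map $\bar\Phi$ is injective on $\pi(\mathcal O)$, so $\dim\Phi(\mathcal O)=\dim\pi(\mathcal O)=\delta$. But $\Phi(\mathcal O)\subseteq\Phi(\mathcal N)$, a contradiction. So $\mathcal B$ is null, and it lies in a proper algebraic subset. ∎

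The proof also yields a consistent estimator. Include $\mathbb E\|\mathcal X'\|^2$ in $\Phi$, estimate $\Phi(\mathcal X)$ by averaging over independent 2×2×2 compressions, and let $\hat{\mathcal X}$ be a tensor whose moments are closest to the estimate. Almost surely, $\hat{\mathcal X}$ stays bounded and its limit points have the law of $\mathcal X$. The function $\mathrm{CC}_R$ is semialgebraic, so it is defined and continuous near almost every point of its domain. For almost every $\mathcal X$ in that domain, $\mathrm{CC}_R(\hat{\mathcal X})\to\mathrm{CC}_R(\mathcal X)$ almost surely.

Exact low-rank tensors form a null set, so they need their own argument.

**Claim 6.** *Let $R\le\min(I,J,K)$. For almost all factor matrices $A,B,C$ with $R$ columns, the 3×3×3 law determines $\mathcal X=[A,B,C]$.*

*Proof.* Take $A,B,C$ with algebraically independent entries.

*Step 1: Claim 4 applies to every triple with nonzero value.* Put $\alpha=A^Tu$, $\beta=B^Tv$ and $\gamma=C^Tw$, so that $\sigma=\sum\alpha_r\beta_r\gamma_r$. Let $*$ denote the entrywise product. Given $(p,\alpha,\beta,\gamma)$ with $\sigma\ne0$, the conditions on $A$ for $p$ to be singular are
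$$A^Tu=\alpha,\qquad A(\beta*\gamma)=\sigma u .$$
They define an affine space of dimension $(I-1)(R-1)$, and the other two factors behave in the same way. The quadruples $(A,B,C,p)$ with $p$ singular and $\sigma\ne0$ thus form an affine bundle over an irreducible base of dimension $d+3R$. Its total dimension is $(I+J+K)R$.

All such triples of our tensor are therefore algebraic over $\mathbb Q(A,B,C)$ and conjugate over this field. Differentiating as in Claim 2 gives $\partial\sigma/\partial A=u(\beta*\gamma)^T\ne0$. So $\sigma$ determines $u$ up to sign, and likewise $v$ and $w$. The maximizer is thus unique up to flips.

*Step 2: the matrices $uu^T$ span.* For orthonormal factors, $(a_r,b_r,c_r)$ is a singular triple with Hessian $-\mathrm{Id}$. For $r<s$, the triple $(a_r+a_s,\,b_r+b_s,\,c_r+c_s)/\sqrt2$ is singular too, with $\sigma=1/\sqrt2$ and Hessian eigenvalues in $\{\sigma,-\sigma,-2\sigma\}$. These $R(R+1)/2$ nondegenerate triples have independent matrices $uu^T$. This persists for nearby generic factors, and hence, by an automorphism, for ours.

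Let $\mathcal S$ be the space of real symmetric matrices with range in the column space $\operatorname{col}A$. A triple with nonzero value has $u$ in the complex span of the columns of $A$, so the matrices above span the complexification of $\mathcal S$. Applying Claim 4 and taking real parts gives real polynomials $f_S$, which we choose linearly in $S$, with
$$\mathbb E[f_S(\mathcal X)uu^T]=S\qquad(S\in\mathcal S).$$

*Step 3: comparison.* Let $\mathcal Y$ be any tensor with the same law, and put $\Lambda(S)=\mathbb E[f_S(\mathcal Y)uu^T]$. We have
$$\operatorname{tr}S^3=\mathbb E\Big[(u_1\cdot u_2)(u_2\cdot u_3)(u_3\cdot u_1)\prod_{a=1}^3f_S(\mathcal X(p_a))\Big],$$
with a similar formula for $\operatorname{tr}S^2$. By Claim 1, $\Lambda$ preserves both traces, and hence also inner products. A real symmetric matrix with both traces equal to $1$ is a rank-one projection, so $\Lambda$ preserves rank-one projections.

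Take an orthonormal basis $x_i$ of $\operatorname{col}A$. Then $\Lambda(x_ix_i^T)=y_iy_i^T$ with orthonormal $y_i$, and the projection on a unit vector $\sum t_ix_i$ is sent to the projection on some $\sum\pm t_iy_i$. In particular,
$$\Lambda(x_ix_j^T+x_jx_i^T)=\pm(y_iy_j^T+y_jy_i^T).$$
Choose the signs of the $y_i$ so that the line of $\sum x_i$ is sent to that of $\sum y_i$. All the signs above are then positive, so $\Lambda(S)=OSO^T$ for an orthogonal $O$.

Do the same in the other modes, and replace $\mathcal Y$ by an equivalent tensor so that all three maps are the identity. For $x\in\operatorname{col}A$, $y\in\operatorname{col}B$ and $z\in\operatorname{col}C$, let $f,g,h$ be the polynomials representing $xx^T,yy^T,zz^T$. Then
$$\mathcal X(x,y,z)^2=\mathbb E\big[f(\mathcal X(p_1))\,g(\mathcal X(p_2))\,h(\mathcal X(p_3))\,\mathcal X(u_1,v_2,w_3)^2\big],$$
and the same formula holds for $\mathcal Y$. By Claim 1, the two trilinear forms have equal squares on the column spaces, so they agree there up to one overall sign. Finally, $\|\mathcal Y\|^2=IJK\,\mathbb E[\mathcal Y(p)^2]=\|\mathcal X\|^2$, so $\mathcal Y$ has no other component. Hence $\mathcal Y=\pm\mathcal X$. ∎

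Several ingredients have earlier sources. The vector bundle view of singular triples, and the generic uniqueness of the best rank-one approximation, are due to Friedland and Ottaviani [12]. The span of the triples is studied in [13]. The passage from traces to an orthogonal matrix in Claim 6 is a version of Wigner's theorem, and it is also central to [6]. The use of moments and invariants follows work on unknown-view tomography and orbit recovery [9, 10]. Gaussian compressions of infinite size appear in Kallenberg's theory of rotatable arrays [8].

## 4. Evaluation of the Compression Size

We evaluate the two restrictions in Claim 5, the size and the exceptional set, with exact examples. The first example shows, after permuting the modes, that a size which works in all formats needs $L,M,N\ge2$.

**Claim 7.** *Let $I\ge JK$ and $N=1$, with $L$ and $M$ arbitrary. Then the law fails to determine almost every tensor. Moreover, every tensor in some nonempty open set shares its law with a tensor that has a different $\mathrm{CC}_3$.*

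*Proof.* Put $\Gamma=X_{(1)}^TX_{(1)}$. Given $W=w^T$, the law depends on the matrix $Z=\mathcal X(\cdot,\cdot,w)$ only through $Z^TZ$. It therefore depends only on the form $(v\otimes w)^T\Gamma(v\otimes w)$. The symmetric matrix
$$\Omega=(e_1e_2^T-e_2e_1^T)\otimes(e_1e_3^T-e_3e_1^T)$$
contributes zero to this form.

For almost every $\mathcal X$, the matrix $\Gamma$ is positive definite. For small $t$, $\Gamma+t\Omega$ is then the Gram matrix of a tensor $\mathcal X_t$ with the same law. The invariant $\operatorname{tr}(\Gamma+t\Omega)^2$ is not constant in $t$, which proves the first assertion.

Now let $\Gamma$ be diagonal, with entry $1$ at the indices $(1,1),(2,2),(3,3)$ and $\varepsilon^2$ elsewhere. For $|t|<\varepsilon^2$, choose $\mathcal X_t$ with $\mathcal X_t(\cdot,e_r,e_r)=e_r$ for $r\le3$. Then $\mathcal X_t=\mathcal I_3+\mathcal E$, where $\mathcal I_3=\sum_{r\le3}e_r\circ e_r\circ e_r$ and $\|\mathcal E\|=O(\varepsilon)$. We have $\mathcal E(\cdot,e_r,e_r)=0$ for $r\le 3$, and the only possibly nonzero entry of $\mathcal E$ with first index at most three is $\mathcal E_{123}=t$.

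Near $\mathcal I_3$, tensors of rank at most three have factors of full column rank. They form a smooth embedded manifold, being locally an orbit of $GL_I\times GL_J\times GL_K$. Their components are unique [16] and vary continuously. The tensor $\mathcal E$ is normal to this manifold at $\mathcal I_3$. For small $\varepsilon$, the tubular neighborhood theorem shows that $\mathcal I_3$ is the unique best fit and that $\mathrm{CC}_3$ is continuous nearby. Hence
$$\mathrm{CC}_3(\mathcal X_t)=100(1-t^2/3).$$
For a fixed $t\ne0$, the values at $\Gamma$ and $\Gamma+t\Omega$ differ, and they still differ after any small perturbation of $\Gamma$. ∎

The second example shows that no fixed size removes the exceptional set. It uses modules over a Clifford algebra, in the spirit of Gordon's isospectral manifolds [15].

**Claim 8.** *For every $K\ge3$ and $J=2^{K-1}$, there are two $JK\times J\times K$ tensors, of ranks $JK-1$ and $JK$, whose $L\times M\times N$ laws agree whenever $N<K$.*

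*Proof.* The even and odd parts of the exterior algebra of $\mathbb R^K$ each have dimension $J$. On the tensor product of either part with $\mathbb R^K$, define
$$\Gamma(v\otimes w,\,v'\otimes w')=K(v\cdot v')(w\cdot w')-(w\wedge v)\cdot(w'\wedge v').$$
The multiplication map $\mu:\bigwedge^j\otimes\,\mathbb R^K\to\bigwedge^{j+1}$ satisfies $\mu\mu^T=(j+1)\mathrm{Id}$. So $\Gamma$ is positive semidefinite of corank one for the part containing $\bigwedge^{K-1}$, and positive definite for the other part. Let the two tensors have mode-1 unfoldings $\Gamma^{1/2}$.

Given $W$, choose a unit vector $\nu$ orthogonal to its rows. Let $O$ be exterior multiplication by $\nu$ plus its adjoint. This map is orthogonal and exchanges the two parts. It anticommutes with exterior multiplication by each $w\perp\nu$, so it identifies the two forms $\Gamma$ when $w,w'$ lie in the rowspace of $W$. After multiplication by $W$, the two tensors therefore differ only by orthogonal matrices in modes 1 and 2. Their laws agree conditionally on $W$, and hence agree.

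The rank is the least number of rank-one $J\times K$ matrices whose span contains the slices $\mathcal X(e_i,\cdot,\cdot)$. The slices span the whole matrix space for one tensor and a hyperplane for the other. It remains to note that a hyperplane is spanned by rank-one matrices. Make its normal diagonal by an SVD, with entries $s_i$ and $s_1>0$. The matrices $e_ie_j^T$ for $i\ne j$, together with $(e_1+e_i)(s_ie_1-s_1e_i)^T$ for $2\le i\le K$, then span it. ∎

For the core consistency alone, the exceptions do disappear once the compressed size reaches the number of components.

**Claim 9.** *For every tensor and every $R\le\min(I,J,K)$, the $R\times R\times R$ law determines whether $\mathrm{CC}_R$ is defined, and its value.*

*Proof.* The support of the Orthonormal law is the set of all compressions $\mathcal X'$ by matrices with orthonormal rows. Every model with $R$ components can be written as $\mathcal Z=[U^TA',V^TB',W^TC']$ for such matrices. With $\mathcal Z'=[A',B',C']$,
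$$\|\mathcal X-\mathcal Z\|^2-\|\mathcal X\|^2=\|\mathcal X'-\mathcal Z'\|^2-\|\mathcal X'\|^2 .$$
The two cores agree, because $(U^TA')^+=A'^+U$. Minimizing the right side jointly over the support and over $\mathcal Z'$ thus produces exactly the cores of the optimal fits to $\mathcal X$. ∎

## 5. Conclusion

A single 2×2×2 tensor has rank at most three. Yet the distribution of such compressions retains every orthogonally invariant property of almost every tensor, including its rank and its CORCONDIA curve. This size is the smallest that works in all formats, and an exceptional set is unavoidable at any fixed size. For almost all exact PARAFAC models with tall factors, 3×3×3 suffices at every rank.

These are identifiability results about the full distribution of the compressed tensor. They do not bound the number of repetitions or give an efficient reconstruction. Those two questions remain open, as does the question of whether 2×2×2 also suffices in Claim 6.
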